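# The Optimal Sparsity of Expansions for Tensor Markov and Matérn Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Tuo and Shahrampour expand a tensor Markov Gaussian process in $d$ variables into $m$ features with independent weights, and prove that $\mathcal O((\log m)^{2d-1})$ features are non-zero at each input. We determine the smallest possible number of non-zero features over all expansions. If the error is $\varepsilon$ and the covariance matrix of the weights has condition number at most $\kappa$, this number lies between $(c\Lambda)^d$ and $(C\Lambda)^d$, where
$$\Lambda=1+\frac{\log(1/\varepsilon)}{d+\log\kappa}$$
and $c,C$ do not depend on $d$, $\varepsilon$ or $\kappa$. In fixed dimension and at polynomial accuracy, this has three consequences: (1) with independent weights the optimal order is $(\log m)^d$; (2) condition number $\log m$ lowers it to $(\log m/\log\log m)^d$; (3) a bounded number of non-zero features is attainable exactly when $\kappa$ is at least a power of $m$. The same law holds for products of half-integer Matérn kernels. The lower bound holds for every Matérn smoothness and does not restrict the number or shape of the features.

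## 1 Introduction

A statistical surrogate must be cheap to evaluate many times. When the surrogate is a deep Gaussian process (DGP; Damianou and Lawrence, 2013), one way to achieve this is to replace each Gaussian process (GP) unit by a finite sum of deterministic features with random weights. A forward pass then reads only the weights of the *active* features, meaning those that are non-zero at the current input.

Ding, Tuo and Shahrampour (2021) carry out this program for products of one-dimensional Markov kernels. Their hierarchical expansion has $m$ independent standard normal weights, which are obtained from inducing variables through a matrix with $\mathcal O(m)$ non-zero entries. Their main sparsity result, Theorem 2 of that paper, bounds the number of active features by $\mathcal O((\log m)^{2d-1})$. They leave Matérn kernels as an open problem.

The exponent $2d-1$ can be lowered by inspection. Each level vector of a level-$l$ sparse grid contributes at most one active feature, for a total of at most $\binom{l+d-1}{d}=\mathcal O((\log m)^d)$. This is the usual sparse-grid count, and we do not claim it as new. The question studied here is how far a different expansion can go below it.

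We answer this question up to a constant factor per input dimension. Our principal contribution is a lower bound for arbitrary measurable features, which shows that independent weights cannot beat the order $(\log m)^d$. We also construct expansions that do beat this order by allowing limited correlation among the weights, and we show that they match the lower bound at every condition number. Finally, we obtain independent-weight expansions with both sparsity properties of Ding et al. for half-integer Matérn kernels.

Section 2 discusses earlier work, and Section 3 defines the kernels and expansions. Section 4 states the results and applies them to DGPs. Section 5 lists what remains open. All proofs of the results in Section 4 are in the Appendix.

## 2 Literature Review

Hierarchical expansions combine the Lévy–Ciesielski construction of Brownian motion with sparse grids (Bungartz and Griebel, 2004). Zhao, Tuo and Tian (2026) give closed-form features for the one-dimensional Laplace kernel, with $\mathcal O(\log m)$ active at each input, and use them in additive models. Taillefumier and Touboul (2010) construct Schauder expansions of vector-valued Gauss–Markov processes. Our one-dimensional orthonormal basis is their idea applied to a process and its derivatives. Kernel packets (Chen, Ding and Tuo, 2022) are compactly supported bases for half-integer Matérn kernels, but their weights are not independent. Broukal, Feischl and Osborne (2026) compress the covariance matrices of Matérn DGPs, which is a different notion of sparsity.

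Our other constructions also start from known tools. These are the multilevel frames of Bramble, Pasciak and Xu (1990) and the filtered Meyer wavelets used for Matérn fields by Bachmayr, Cohen and Migliorati (2018). Oswald (2018) estimates condition numbers for particular sparse-grid bases.

The closest lower bound is due to Kashin (2001, 2002); see also Kashin and Meleshkina (2014). It says that the worst-case $n$-term error of indicators of intervals cannot decay faster than exponentially in any orthonormal system. This is essentially our problem for Brownian motion with $d=1$ and $\kappa=1$. Similar powers of logarithms, and the device of using trees of large degree, occur in range searching (Fredman, 1982; Chazelle, 1990). Lower bounds for factorization norms of prefix-sum matrices are proved by Matoušek, Nikolov and Talwar (2020) and Lin, Mirrokni and Woodruff (2026). Those results charge both factors of a factorization or work in a semigroup model. For the number of active features, we know of no earlier lower bound of order $\log^d$ when $d\ge2$, and of no earlier determination of the dependence on $\kappa$.

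## 3 General Expansions of Tensor GPs

### 3.1 Kernels

Let $\mathcal G$ be a centered GP on $Q=[0,1]^d$ with kernel $k(x,y)=\prod_{j=1}^dk_j(x_j,y_j)$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H=\bigotimes_j\mathcal H_j$. The factors $k_j$ are drawn, with repetition allowed, from a fixed finite family $\mathcal K$.

Unless stated otherwise, the positive constants $c,C$ depend only on $\mathcal K$, and they may change from line to line. The symbols $\mathcal O,\Omega,\Theta$ refer to fixed $d$. We write $\|X\|_{\mathbb P}=(\mathbb EX^2)^{1/2}$, and $|E|$ is the Lebesgue measure of $E$.

**Definition 1.** A kernel on $[0,1]$ is a *Sobolev kernel* of smoothness $\nu>0$ and order $r=\nu+\frac12$ if its RKHS is $H^r(0,1)$ with an equivalent norm. For integer $r$ and a closed interval $I$, let $\mathcal H_I$ consist of the functions in this space that vanish outside $I$ and whose derivatives of orders $0,\dots,r-1$ vanish at both ends of $I$. The kernel is *local* if $r$ is an integer and each $\mathcal H_I$ is orthogonal, in the RKHS, to every function vanishing on $I$.

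The kernel $a+\min(x,y)$, with $a>0$, is local of order one, since its inner product is $f(0)g(0)/a+\int f'g'$.

A Matérn kernel of smoothness $\nu$ has spectral density proportional to $(\vartheta^2+\xi^2)^{-r}$ for some $\vartheta>0$, so it is a Sobolev kernel. It is local when $\nu\in\{\frac12,\frac32,\dots\}$. Indeed, its inner product on $\mathbb R$ then has the form $\sum_{i\le r}c_i\int f^{(i)}g^{(i)}$. The zero extension of $f\in\mathcal H_I$ is therefore orthogonal to every function vanishing on $I$. In particular it is the extension of least norm, so the orthogonality passes to $[0,1]$.

A *Markov kernel* is a continuous kernel $p(\min(x,y))\,q(\max(x,y))$ on $[0,1]$, with $p,q>0$ and $p/q$ strictly increasing. Rescaling $p/q$ affinely gives a homeomorphism $\tau$ of $[0,1]$, and the kernel becomes
$$w(x)w(y)\big[a+\min(\tau(x),\tau(y))\big],\tag{1}$$
where $a>0$ and $w$ is a positive multiple of $q$. We assign smoothness $\frac12$ to Markov kernels.

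### 3.2 Error, Sparsity and Conditioning

**Definition 2.** An *expansion* of $\mathcal G$ is a finite sum
$$\hat{\mathcal G}(x)=\sum_{i=1}^m\phi_i(x)W_i.$$
The $\phi_i$ are deterministic Borel functions. The $W_i$ are centered random variables, defined jointly with $\mathcal G$, with a non-singular covariance matrix $\Sigma$. The *condition number* of the expansion is $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. We put
$$\mathrm{err}(x)=\|\mathcal G(x)-\hat{\mathcal G}(x)\|_{\mathbb P},\qquad N(x)=\#\{i:\phi_i(x)\ne0\}.$$

For $0<\varepsilon<1$ and $\kappa\ge1$, let $S(\varepsilon,\kappa)$ be the least value of $\sup_xN(x)$ among expansions with condition number at most $\kappa$ and
$$\mathrm{err}(x)\le\varepsilon\sqrt{k(x,x)}\qquad\text{for all }x\in Q.$$

Independent weights can be rescaled to unit variance without changing $N$, so they fall under $\kappa=1$. Some restriction on correlation is necessary, because piecewise constant interpolation has $N=1$ at any accuracy. The condition number also controls the cost of a mean-field approximation: if $I\preceq\Sigma\preceq\kappa I$, then $\mathrm{KL}(\mathcal N(0,I)\,\|\,\mathcal N(0,\Sigma))$ is at most $\frac12\log\kappa$ per weight.

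Neither the multiplier $w$ nor the change of variable $\tau$ in (1) affects $S$. In studying $S$, we may therefore replace every Markov factor by a local Sobolev kernel.

## 4 Optimally Sparse Expansions

### 4.1 The Sparsity Law

Throughout, $\Lambda=1+\log(1/\varepsilon)/(d+\log\kappa)$.

**Theorem 1.** *Let $\mathcal K$ consist of Markov kernels and half-integer Matérn kernels. For every $d\ge1$, $0<\varepsilon<1$ and $\kappa\ge1$,*
$$(c\Lambda)^d\le S(\varepsilon,\kappa)\le(C\Lambda)^d.$$
*If Matérn kernels of arbitrary smoothness are allowed, the lower bound is unchanged. The upper bound then holds for $\kappa\ge(1+\eta)^d$, for any fixed $\eta>0$, with $C$ also depending on $\eta$.*

Each half follows from a more detailed statement. Write $\Gamma_L=\binom{L+d-1}{d-1}$. The construction uses only every $t$-th dyadic level in each coordinate.

**Theorem 2.** *Let $\mathcal K$ consist of Sobolev kernels, with least smoothness $\nu$. There is $C_0\ge e$, depending only on $\mathcal K$, such that for all integers $d,t\ge1$ and $L\ge0$ some expansion with Gaussian weights has condition number at most $C_0^{dt}$ and*
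$$m\le C_0^d\,2^L\Gamma_L,\qquad \sup_x\mathrm{err}(x)^2\le C_0^{dt}\,4^{-\nu L}\Gamma_L,\qquad \sup_xN(x)\le C_0^d\binom{\lfloor L/t\rfloor+d}{d}.$$
*For $t=1$, the following can also be arranged.*

*(a) If all kernels are local, the weights are independent standard normals. Each is a linear combination of at most $\prod_j(3r_j)$ values and mixed mean-square derivatives of $\mathcal G$ on a sparse grid, where $r_j$ is the order of $k_j$.*

*(b) If each kernel is local or Matérn, the condition number is at most $(1+\eta)^d$ for any prescribed $\eta>0$. Here $C_0$ also depends on $\eta$.*

For fixed $d$, part (a) gives a matrix with $\mathcal O(m)$ non-zero entries that maps inducing variables to weights. Thus this property of the Markov expansion extends to half-integer Matérn kernels when derivatives are included among the inducing variables.

The lower bound needs only a small integrated error, and it applies even to the average number of active features.

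**Theorem 3.** *Let $\mathcal K$ consist of Sobolev kernels. There is $\zeta_0\in(0,1)$, depending only on $\mathcal K$, with the following property. If $0<\varepsilon\le\zeta_0^d$, every expansion with condition number at most $\kappa$ and $\int_Q\mathrm{err}^2\le\varepsilon^2$ satisfies*
$$\int_QN(x)\,dx\ge(c\Lambda)^d.$$

### 4.2 Comparison with the Hierarchical Expansion

**Corollary 1.** *Fix a product of $d$ Markov or half-integer Matérn kernels, with least smoothness $\nu$. For all large $m$ and all $\kappa\ge1$, there is an expansion with at most $m$ features and condition number at most $\kappa$ such that*
$$\sup_x\mathrm{err}(x)^2=\mathcal O\!\left(\kappa\,\frac{(\log m)^{(2\nu+1)(d-1)}}{m^{2\nu}}\right),\qquad \sup_xN(x)=\mathcal O\!\left(\Big(1+\frac{\log m}{\log2\kappa}\Big)^d\right).$$
*For any fixed $a>0$, this order of $\sup_xN(x)$ is necessary for every expansion with condition number at most $\kappa$ and uniform error $\mathcal O(m^{-a})$.*

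**Example 1.** For the tensor Laplace kernel, put $\mathcal E_m=(\log m)^{2d-2}/m$. The bounds compare as follows.

| Source | Condition number | Mean-square error | Active features |
|---|---|---|---|
| Ding et al. (2021) | $1$ | $\mathcal O(\mathcal E_m)$ | $\mathcal O((\log m)^{2d-1})$ |
| Corollary 1 | $1$ | $\mathcal O(\mathcal E_m)$ | $\Theta((\log m)^d)$ |
| Corollary 1 | $\le\log m$ | $\mathcal O(\mathcal E_m\log m)$ | $\Theta((\log m/\log\log m)^d)$ |
| Corollary 1 | $\le m^a$, $0<a<1$ | $\mathcal O(m^a\mathcal E_m)$ | $\Theta(1)$ |

The obstruction remains if one only asks to approximate the kernel.

**Corollary 2.** *Fix a product $k$ of $d$ Sobolev kernels. Suppose a Borel map $\Phi:Q\to\mathbb R^m$ satisfies $|k(x,y)-\Phi(x)^T\Phi(y)|\le\varepsilon$ for all $x,y$. Then the average number of non-zero entries of $\Phi(x)$ over $Q$ is $\Omega(\log^d(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $m$.*

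### 4.3 Deep Tensor GPs

Let $\pi$ clip each coordinate to $[0,1]$, so that every layer receives an input in a unit cube. Define
$$f^{(0)}(x)=x,\qquad f^{(h)}=\mathcal G^{(h)}\circ\pi\circ f^{(h-1)},\qquad h=1,\dots,H.$$
All coordinates of all layers are independent GPs. The kernels in layer $h$ are products of $d_h$ local Sobolev kernels.

**Corollary 3.** *Fix this architecture. For $0<\varepsilon<1$ and $\kappa\ge1$, each unit can be replaced by an expansion with condition number at most $\kappa$ so that the resulting network satisfies*
$$\sup_x\mathbb E\|f^{(H)}(x)-\hat f^{(H)}(x)\|^2\le\varepsilon^2,$$
*and each unit in layer $h$ has $\mathcal O\big((1+\log(1/\varepsilon)/\log2\kappa)^{d_h}\big)$ active features. For $\kappa=1$, all weights are independent standard normals.*

By Theorem 1, this order is optimal among schemes that approximate each unit to an accuracy polynomial in $\varepsilon$.

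## 5 Conclusions and Discussion

For tensor Markov and half-integer Matérn processes, the $d$-th root of the optimal sparsity is comparable to $1+\log(1/\varepsilon)/(d+\log\kappa)$, uniformly in all three parameters. In fixed dimension, hierarchical features have optimal order for independent weights, and any further improvement in order requires an unbounded condition number.

Three questions remain. For Matérn smoothness that is not a half-integer, we do not know whether exactly independent weights attain the lower bound. We have not determined the sharp constants. Finally, our constants depend on the one-dimensional kernels, so the uniformity in $d$ does not cover length scales that vary with $d$.

# Appendix

## A One-Dimensional Multilevel Systems

Fix a Sobolev kernel of order $r=\nu+\frac12$. A *$t$-step system with constant $K$* is a family of functions in its RKHS, divided into levels $l\in\{0,t,2t,\dots\}$, such that:

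- level $l$ has at most $K2^l$ members;
- each of them is bounded by $K2^{-\nu l}$;
- at most $K$ of them are non-zero at any point.

The system $(\psi_\lambda)$ has *frame bounds* $a,b$ if its synthesis operator $Uc=\sum_\lambda c_\lambda\psi_\lambda$, from $\ell^2$ to the RKHS, satisfies $aI\preceq UU^*\preceq bI$. Write $\langle\xi\rangle=(1+\xi^2)^{1/2}$.

**Lemma 1.** *Let $n>r$ be an integer. Suppose $g_l\in C^n(\mathbb R)$ and $|g_l(y)|+|g_l^{(n)}(y)|\le\delta(1+|y|)^{-2}$ for all $l\ge0$. Then*
$$\Big\|\sum_{l\ge0}\sum_{i\in\mathbb Z}c_{l,i}2^{-\nu l}g_l(2^l\cdot-i)\Big\|_{H^r(\mathbb R)}\le C_{r,n}\,\delta\|c\|_2.$$

*Proof.* Let $f_l$ be the inner sum. Since $\sup_y\sum_i(1+|y-i|)^{-2}<\infty$, Cauchy–Schwarz and rescaling give
$$\|f_l\|_2\le C\delta2^{-rl}\|c_l\|_2,\qquad\|f_l^{(n)}\|_2\le C\delta2^{(n-r)l}\|c_l\|_2.$$
Put $w_l(\xi)=\min\{(2^{-l}\langle\xi\rangle)^r,(2^{-l}\langle\xi\rangle)^{r-n}\}$, so that $\sum_lw_l^2\le C$. Cauchy–Schwarz with these weights yields
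$$\int\langle\xi\rangle^{2r}\Big|\sum_l\hat f_l\Big|^2\le C\sum_l\int\big(4^{rl}+4^{(r-n)l}\langle\xi\rangle^{2n}\big)|\hat f_l|^2\le C\delta^2\|c\|_2^2.\qquad\square$$

**Lemma 2.**

*(i) For every $t\ge1$ there is a $t$-step system with constant $K$ and frame bounds $4^{-rt}/K$ and $K$, where $K$ does not depend on $t$.*

*(ii) A local kernel has a one-step system that is an orthonormal basis. Each member of level $l$ is a combination of at most $3r$ representers of derivatives of orders $0,\dots,r-1$ at points of $2^{-l}\mathbb Z\cap[0,1]$.*

*(iii) A Matérn kernel has one-step systems whose two frame bounds are arbitrarily close to one.*

*Proof.* (i) Take a compactly supported orthonormal scaling function $\varphi\in C^n$ with $n>r$ (Daubechies, 1992). Use the non-zero restrictions to $[0,1]$ of
$$\psi_{l,i}=2^{-\nu l}\varphi(2^l\cdot-i),\qquad l=0,t,2t,\dots.$$
These form a $t$-step system, and Lemma 1 bounds $\|U\|$ uniformly in $t$.

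Let $P_l$ be the orthogonal projection in $L^2(\mathbb R)$ onto the $l$-th multiresolution space. The multiresolution characterization of Sobolev spaces (Meyer, 1992, Chapter 2) gives
$$\|P_0f\|_2^2+\sum_{l\ge1}4^{rl}\|(P_l-P_{l-1})f\|_2^2\le C\|f\|_{H^r(\mathbb R)}^2.$$
Extend $f\in H^r(0,1)$ boundedly to $\mathbb R$ and write $f=P_0f+\sum_{l=t,2t,\dots}(P_l-P_{l-t})f$. The functions $2^{rl}\psi_{l,i}$ form an orthonormal basis of the range of $P_l$. Hence the coefficients at level $l\ge t$ have squared norm
$$4^{rl}\|(P_l-P_{l-t})f\|_2^2\le4^{rt}\sum_{l-t<j\le l}4^{rj}\|(P_j-P_{j-1})f\|_2^2.$$
Thus $f=Uc$ with $\|c\|_2^2\le C4^{rt}\|f\|^2$. The lower frame bound follows from $\|f\|^2=\langle U^*f,c\rangle\le\|U^*f\|_2\|c\|_2$.

(ii) Let $I',I''$ be the halves of a dyadic interval $I$. By locality, $\mathcal H_{I'}\perp\mathcal H_{I''}$. Their sum has codimension $r$ in $\mathcal H_I$, since it is defined by $r$ independent conditions at the midpoint.

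At level zero, take an orthonormal basis of the $2r$-dimensional space $\mathcal H_{[0,1]}^\perp$. At level $l\ge1$, take an orthonormal basis of
$$\mathcal H_I\ominus(\mathcal H_{I'}\oplus\mathcal H_{I''})$$
for each dyadic $I$ of length $2^{1-l}$. The resulting family is orthonormal. A function orthogonal to all its members lies in $\bigoplus_{|I|=2^{-l}}\mathcal H_I$ for every $l$. It therefore vanishes at all dyadic points and is zero.

At most $2r$ members of a level are active at any point. Taylor's formula gives $\|f\|_\infty\le|I|^{r-1/2}\|f^{(r)}\|_2$ for $f\in\mathcal H_I$, which is the required size bound.

Suppose that the derivatives of $f$ of orders $0,\dots,r-1$ vanish at the ends and midpoint of $I$. Then $f$ is the sum of an element of $\mathcal H_{I'}\oplus\mathcal H_{I''}$ and a function vanishing on $I$. Each basis function attached to $I$ is orthogonal to all such $f$, so it lies in the span of the corresponding $3r$ representers. At level zero, the $2r$ endpoint representers suffice.

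(iii) For a suitable constant $c_0$, the Fourier multiplier $c_0(\vartheta^2+\xi^2)^{-r/2}$ is unitary from $L^2(\mathbb R)$ onto the Matérn RKHS on $\mathbb R$. Apply it to the inhomogeneous Meyer basis, with wavelet $\psi$. The resulting orthonormal basis consists of the translates of one Schwartz function, which we put in level zero, and the functions
$$2^{-\nu l}g_l(2^l\cdot-i),\qquad\hat g_l(\xi)=c_0(4^{-l}\vartheta^2+\xi^2)^{-r/2}\hat\psi(\xi),\qquad l\ge0.$$
Since $\hat\psi$ is smooth and compactly supported away from zero, the $g_l$ form a bounded set in the Schwartz class.

Multiply all generators by $\chi(\cdot/T)$, where $\chi$ is a smooth compactly supported cutoff equal to one near zero. By Lemma 1, the change in the synthesis operator has norm $\delta_T\to0$ as $T\to\infty$. For large $T$, the new frame bounds are $(1\pm\delta_T)^2$. Restriction to $[0,1]$ preserves these bounds, because the adjoint of restriction between the two RKHSs is an isometry. For fixed $T$, the non-zero restrictions form a one-step system. $\square$

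## B Proof of Theorem 2

Choose a system from Lemma 2 for each factor. Use (i) in general, (ii) for part (a), and (ii) or (iii) for part (b). The tensor products $\psi_\lambda$ have synthesis operator $U=\bigotimes_jU_j$ and frame bounds $a=\prod_ja_j$, $b=\prod_jb_j$. In every case, $1/a$ and $b/a$ are at most $C^{dt}$. In part (b) we can arrange $b/a\le(1+\eta)^d$.

Let $X:\mathcal H\to L^2(\mathbb P)$ be the isometry with $X(k(\cdot,x))=\mathcal G(x)$. Let $Y$ be an independent isonormal Gaussian process on $\ell^2$. Each $v\in\ell^2$ has a unique orthogonal decomposition $v=U^*f+v'$ with $Uv'=0$. Define
$$W(v)=X(f)+b^{-1/2}Y(v').$$
Its variance is $\|f\|^2+\|v'\|_2^2/b$, so
$$b^{-1}\|v\|_2^2\le\mathbb EW(v)^2\le a^{-1}\|v\|_2^2.\tag{2}$$
Let $W_\lambda$ be the value of $W$ at the $\lambda$-th unit vector. Since $U^*k(\cdot,x)=(\psi_\lambda(x))_\lambda$, we have
$$\mathcal G(x)=\sum_\lambda\psi_\lambda(x)W_\lambda\quad\text{in }L^2(\mathbb P).$$

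Keep the terms whose level vector satisfies $l_1+\dots+l_d\le L$. By (2), their condition number is at most $b/a$. There are $\binom{\lfloor L/t\rfloor+d}{d}$ retained level vectors, each with at most $K^d$ active features. At most $\Gamma_n$ level vectors have sum $n$. Therefore
$$m\le K^d\sum_{n\le L}2^n\Gamma_n\le2K^d2^L\Gamma_L,\qquad \mathrm{err}(x)^2\le a^{-1}K^{3d}\sum_{n>L}4^{-\nu n}\Gamma_n.$$
Every multi-index with sum $L+j$ splits into one with sum $L$ and one with sum $j$, so $\Gamma_{L+j}\le\Gamma_L\Gamma_j$. The error bound now follows from
$$\sum_{j\ge0}\Gamma_jy^j=(1-y)^{-d},\qquad0<y<1.\tag{3}$$

In part (a), $U$ is unitary, so the $W_\lambda=X(\psi_\lambda)$ are independent standard normals. The map $X$ sends the representer of a mixed derivative to that mean-square derivative of $\mathcal G$. Lemma 2(ii) thus gives the last assertion of (a), on the sparse grid
$$\bigcup_{l_1+\dots+l_d\le L}\ \prod_j\big(2^{-l_j}\mathbb Z\cap[0,1]\big).\qquad\square$$

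## C Two Estimates on Dyadic Boxes

An accurate expansion must reproduce the fluctuation of $\mathcal G$ on boxes of every shape. The next two lemmas limit how much one feature can contribute in terms of the measure of its support.

A dyadic box is a product of dyadic subintervals of $[0,1]$. Write $\langle f\rangle_R$ for the average of $f$ over $R$. A non-negative function $\mu$ on dyadic boxes is *superadditive* if $\mu(R')+\mu(R'')\le\mu(R)$ whenever $R',R''$ are obtained by bisecting $R$ in one coordinate.

The first lemma is an embedding of Carleson type. Its proof uses Bellman-style telescoping (Nazarov, Treil and Volberg, 1999) and induction on coordinates, as in Tanaka and Yabuta (2017). The power $\gamma^{-d}$ is what makes the dependence on $\kappa$ sharp.

**Lemma 3.** *Let $\mu$ be superadditive, $0<\gamma\le1$, and $f\ge0$ bounded and measurable. Summing over all dyadic boxes,*
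$$\sum_R|R|\,\langle f\rangle_R^{1+\gamma}\mu(R)^\gamma\le\Big(\frac{24}{\gamma}\Big)^d\mu(Q)^\gamma\int_Qf^{1+\gamma}.$$

*Proof.* First let $d=1$. We may assume $\mu([0,1])=1$. Set
$$A(I)=|I|\langle f\rangle_I^{1+\gamma},\qquad B(I)=\mu(I)^\gamma\int_If^{1+\gamma}.$$
Label the halves of $I$ so that $\mu(I')\le\mu(I)/2$, and put
$$\partial A(I)=A(I')+A(I'')-A(I),\qquad\partial B(I)=B(I)-B(I')-B(I'').$$
These quantities are non-negative, by convexity and by monotonicity of $\mu$ respectively. Telescoping and Jensen's inequality show that each has sum at most $\int f^{1+\gamma}$ over all dyadic $I$.

Suppose $\langle f\rangle_I>0$. Write $\langle f\rangle_{I'}=(1-s)\langle f\rangle_I$ and $\langle f\rangle_{I''}=(1+s)\langle f\rangle_I$, with $|s|\le1$.

If $s\le\frac12$, then $\int_{I'}f^{1+\gamma}\ge A(I')\ge A(I)/8$. Since $1-2^{-\gamma}\ge\gamma/2$,
$$\partial B(I)\ge\big(\mu(I)^\gamma-\mu(I')^\gamma\big)\int_{I'}f^{1+\gamma}\ge\frac{\gamma}{16}A(I)\mu(I)^\gamma.$$
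If $s>\frac12$, convexity and the inequality $y^{1+\gamma}\ge y+\gamma y\log y$ give
$$\frac{\partial A(I)}{A(I)}\ge\frac{(3/2)^{1+\gamma}+(1/2)^{1+\gamma}}2-1\ge\frac\gamma2\Big(\frac32\log\frac32+\frac12\log\frac12\Big)>\frac\gamma8.$$
Since $\mu(I)\le1$, in both cases
$$A(I)\mu(I)^\gamma\le\frac{16}\gamma\,\partial B(I)+\frac8\gamma\,\partial A(I).$$
This is trivial when $\langle f\rangle_I=0$. Summing over $I$ proves the case $d=1$.

For $d>1$, write $R=I\times R'$ and $Q'=[0,1]^{d-1}$. For fixed $I$, apply the induction hypothesis to $y\mapsto\langle f(\cdot,y)\rangle_I$ and $R'\mapsto\mu(I\times R')$. The full sum is then at most
$$\Big(\frac{24}\gamma\Big)^{d-1}\int_{Q'}\sum_I|I|\,\langle f(\cdot,y)\rangle_I^{1+\gamma}\mu(I\times Q')^\gamma\,dy.$$
The one-dimensional inequality, applied for each $y$, completes the proof. $\square$

For a factor of order $r=\nu+\frac12$, let $n=\lceil r\rceil$. For $I=[a,a+h]$, define the normalized difference
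$$D_If(u)=h^{-\nu}\sum_{i=0}^n(-1)^i\binom nif\Big(a+h\Big(u+\frac i{2n}\Big)\Big),\qquad0\le u\le\tfrac12.$$
For $R=\prod_jI_j$, put
$$D_R=\bigotimes_jD_{I_j},\qquad\omega(R)=\prod_j|I_j|^{\nu_j},\qquad V=[0,\tfrac12]^d.$$
For $u\in V$, the quantity $D_RF(u)$ uses values of $F$ at no more than $C^d$ points of $R$. Call these points the *stencil* of $(R,u)$. The triangle inequality gives
$$|D_RF(u)|\le C^d\omega(R)^{-1}\max_{\text{stencil}}|F|,\tag{4}$$
and the same holds for random fields with the norm $\|\cdot\|_{\mathbb P}$. For a Borel set $E$, a union bound gives
$$\big|\{u\in V:\text{the stencil of }(R,u)\text{ meets }E\}\big|\le C^d\langle\mathbf 1_E\rangle_R.\tag{5}$$

Fix $\beta\in(0,1)$ such that $(1-\beta)r>\frac12$ for every order $r$ occurring in $\mathcal K$.

**Lemma 4.**

*(i) For every dyadic box $R$ and $u\in V$, we have $\|D_R\mathcal G(u)\|_{\mathbb P}\ge C^{-d}$.*

*(ii) Suppose $\|F\|_{\mathcal H}\le1$ and $|F|\le\sigma$ outside a Borel set $E$. There is a superadditive $\mu$ with $\mu(Q)\le1$ such that, for every dyadic box $R$,*
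$$\sup_{u\in V}|D_RF(u)|^2\le C^d\Big[\langle\mathbf 1_E\rangle_R^\beta\,\mu(R)+\big(\sigma/\omega(R)\big)^{2\beta}\Big].$$

*Proof.* (i) The left side is the norm of the functional $F\mapsto D_RF(u)$ on $\mathcal H$. Fix smooth functions $\chi_j$, depending only on $n_j=\lceil r_j\rceil$, with $\chi_j(0)=1$ and support in $(-1/(2n_j),1/(2n_j))$. Writing $I_j=[a_j,a_j+h_j]$, test the functional on
$$F(x)=\prod_j\chi_j\big((x_j-a_j)/h_j-u_j\big).$$
Then $D_RF(u)=\omega(R)^{-1}$. Scaling gives $\|F\|_{\mathcal H}\le C^d\prod_jh_j^{1/2-r_j}=C^d\omega(R)^{-1}$, which proves (i).

(ii) Consider one factor. If $r$ is an integer, let $T_If=f^{(r)}|_I\in L^2(I)$. Otherwise let $T_If\in L^2(I\times I)$ be
$$T_If(y,z)=\frac{f^{(n-1)}(y)-f^{(n-1)}(z)}{|y-z|^{r-n+3/2}}.$$
Thus $\|T_If\|_2$ is the Sobolev seminorm on $I$. The Bramble–Hilbert inequality, including fractional orders (Dupont and Scott, 1980), states that
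$$\inf_{\deg P<n}\|f-P\|_{H^r(0,1)}\le C\|T_{[0,1]}f\|_2.$$
The operator $D_{[0,1]}$ is bounded into $H^r(0,\frac12)$ and annihilates these polynomials. Also, the seminorm of $f(a+h\,\cdot)$ on $[0,1]$ equals $h^\nu\|T_If\|_2$. Hence, uniformly in $I$,
$$\|D_If\|_{H^r(0,1/2)}\le C\|T_If\|_2.$$
Equivalently, $D_I$ is $T_I$ followed by an operator of norm at most $C$.

Let $C_1$ bound the norm of $T_{[0,1]}$ on each $\mathcal H_j$, and define
$$\mu(R)=C_1^{-2d}\,\|(T_{I_1}\otimes\dots\otimes T_{I_d})F\|_2^2.$$
Then $\mu(Q)\le1$. Each $\mu(R)$ is an integral of the same non-negative function. The domains for the two halves of $R$ are essentially disjoint subsets of the domain for $R$, so $\mu$ is superadditive. Put $g=D_RF$ and $\mathcal V=\bigotimes_jH^{r_j}(0,\frac12)$. Tensoring the factorizations of the $D_{I_j}$ gives
$$\|g\|_{\mathcal V}^2\le C^d\mu(R).\tag{6}$$

We next show that
$$\|g\|_\infty\le C^d\|g\|_{L^2(V)}^\beta\|g\|_{\mathcal V}^{1-\beta}.\tag{7}$$
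Extend $g$ to $\mathbb R^d$ by a tensor product of extension operators, each bounded on both $L^2$ and $H^{r_j}$. Let $\hat g$ be the Fourier transform of the extension, and put $w(\xi)=\prod_j\langle\xi_j\rangle^{r_j}$. Our choice of $\beta$ gives $\|w^{\beta-1}\|_2\le C^d$. By Cauchy–Schwarz and Hölder,
$$\|\hat g\|_1\le C^d\|w^{1-\beta}\hat g\|_2\le C^d\|\hat g\|_2^\beta\|w\hat g\|_2^{1-\beta},$$
which proves (7).

In particular, (6) and (7) give $\|g\|_\infty^2\le C^d\mu(R)$. Use this bound on the set in (5), and use (4) on its complement. This yields
$$\|g\|_{L^2(V)}^2\le C^d\big[\langle\mathbf 1_E\rangle_R\,\mu(R)+\sigma^2/\omega(R)^2\big].$$
Substitute this estimate and (6) into (7). The claim follows from $(y+z)^\beta\le y^\beta+z^\beta$ and $\mu(R)\le1$. $\square$

## D Proof of Theorem 3

The constants below do not depend on $\zeta_0$, which is chosen sufficiently small in terms of them. Rescale the weights and features so that $I\preceq\Sigma\preceq\kappa I$. Put
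$$E_i=\{\phi_i\ne0\},\qquad\bar N=\int_QN=\sum_i|E_i|,\qquad B=\{x:\mathrm{err}(x)>\sqrt\varepsilon\}.$$
Markov's inequality gives $|B|\le\varepsilon$.

**Step 1: large condition numbers.** The constant function $1$ has norm at most $C^d$ in $\mathcal H$, so $k(x,x)\ge C^{-d}>\varepsilon$. Hence $N\ge1$ outside $B$, and
$$\bar N\ge\tfrac12.\tag{8}$$
If $\kappa>\varepsilon^{-\beta/4}$, then $\Lambda\le1+4/\beta$ and (8) proves the theorem. From now on, assume $\kappa\le\varepsilon^{-\beta/4}$.

**Step 2: each feature is close to the unit ball of $\mathcal H$.** Let $W^*=\Sigma^{-1}W$ and $F_i(x)=\mathbb E[\mathcal G(x)W_i^*]$. Since $\mathbb E(W_i^*)^2=(\Sigma^{-1})_{ii}\le1$, we have $F_i\in\mathcal H$ and $\|F_i\|_{\mathcal H}\le1$. Also $\phi_i(x)=\mathbb E[\hat{\mathcal G}(x)W_i^*]$, so
$$|F_i(x)-\phi_i(x)|\le\mathrm{err}(x).\tag{9}$$
In particular, $|F_i|\le\sqrt\varepsilon$ outside $E_i\cup B$. Let $\mu_i$ be supplied by Lemma 4(ii) for $F_i$ and this set. Write $\delta_{i,R}=\langle\mathbf 1_{E_i}\rangle_R$.

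**Step 3: fluctuation on one box.** Let $\nu^*$ be the largest smoothness in $\mathcal K$, and put $\theta=1/(2+4\nu^*)$. Let $\mathcal R$ be the family of dyadic boxes with $|R|\ge\varepsilon^\theta$. Since $\omega(R)\ge|R|^{\nu^*}$, these boxes satisfy
$$\langle\mathbf 1_B\rangle_R\le\varepsilon^{1/2},\qquad\sqrt\varepsilon/\omega(R)\le\varepsilon^{1/4}.\tag{10}$$

Fix $R\in\mathcal R$. Call $u\in V$ *good* if its stencil avoids $B$. By (5) and (10), the good points have measure at least $2^{-d}-C^d\varepsilon^{1/2}\ge2^{-d-1}$.

For good $u$, (4) gives $\|D_R(\mathcal G-\hat{\mathcal G})(u)\|_{\mathbb P}\le C^d\varepsilon^{1/4}$. For small $\zeta_0$, this is at most half the lower bound in Lemma 4(i). Let $\mathcal I(R,u)$ be the set of indices $i$ for which the stencil meets $E_i$. Since $D_R\phi_i(u)=0$ for all other indices,
$$C^{-d}\le\|D_R\hat{\mathcal G}(u)\|_{\mathbb P}^2\le\kappa\sum_{i\in\mathcal I(R,u)}|D_R\phi_i(u)|^2.$$
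On the other hand, (4), (9), (10) and Lemma 4(ii) give
$$|D_R\phi_i(u)|^2\le2|D_RF_i(u)|^2+C^d\varepsilon^{1/2}\le C^d\big[\delta_{i,R}^\beta\,\mu_i(R)+\varepsilon^{\beta/2}\big].$$
Using $\kappa\le\varepsilon^{-\beta/4}$, we obtain a constant $C_2\ge1$ such that
$$1\le\sum_{i\in\mathcal I(R,u)}\big[C_2^d\kappa\,\delta_{i,R}^\beta\,\mu_i(R)+C_2^d\varepsilon^{\beta/4}\big].\tag{11}$$

**Step 4: truncation.** Inequality (11) remains true when the first term in each bracket is replaced by its minimum with $1$. Indeed, either no term changes or one of them becomes $1$. Put
$$v=\frac d{d+\log\kappa}\in(0,1],\qquad\gamma=\beta v.$$
We have $\min(1,y)\le y^v$ for $y\ge0$. Moreover, $(C_2^d\kappa)^v\le(eC_2)^d$ and $\mu_i(R)^v\le\mu_i(R)^\gamma$. Thus, for every good $u$,
$$1\le C^d\sum_{i\in\mathcal I(R,u)}\big[\delta_{i,R}^\gamma\,\mu_i(R)^\gamma+\varepsilon^{\beta/4}\big].$$
Integrate over the good $u$ and apply (5) to each $E_i$. This gives
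$$1\le C^d\sum_i\big[\delta_{i,R}^{1+\gamma}\mu_i(R)^\gamma+\varepsilon^{\beta/4}\delta_{i,R}\big].\tag{12}$$

**Step 5: summation over shapes.** Let $n=\lfloor\theta\log_2(1/\varepsilon)\rfloor$. The boxes in $\mathcal R$ have $M=\binom{n+d}d$ different vectors of side lengths, and the boxes of each shape tile $Q$. Multiply (12) by $|R|$, sum over $\mathcal R$, and apply Lemma 3 with $f=\mathbf 1_{E_i}$. We obtain
$$M\le C^d\bar N\big[(24/\gamma)^d+M\varepsilon^{\beta/4}\big].$$
The elementary bounds
$$(1+n/d)^d\le\binom{n+d}d\le e^d(1+n/d)^d\tag{13}$$
show, with $\zeta=\varepsilon^{1/d}$, that
$$M\varepsilon^{\beta/4}\le\big[e\,(1+\log_2(1/\zeta))\,\zeta^{\beta/4}\big]^d\le C^d.$$
Since $\gamma\le1$, it follows that
$$\bar N^{1/d}\ge c\gamma\,(1+n/d)=c\beta\,\frac{n+d}{d+\log\kappa}\ge c\beta\theta\,\frac{\log(1/\varepsilon)}{d+\log\kappa}.$$
Together with (8), this proves $\bar N\ge(c\Lambda)^d$. $\square$

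## E Proofs of Theorem 1 and the Corollaries

**Proof of Theorem 1.** By (1), we may assume that every factor is local or Matérn. We then have $C_3^{-d}\le\sqrt{k(x,x)}\le C_3^d$ for some $C_3\ge1$.

For the lower bound, suppose first that $\varepsilon\le(\zeta_0/C_3)^{2d}$. An admissible expansion has absolute error at most $C_3^d\varepsilon\le\sqrt\varepsilon\le\zeta_0^d$. Apply Theorem 3 with $\sqrt\varepsilon$, which changes $\Lambda$ by at most a factor of two. For larger $\varepsilon$, the quantity $\Lambda$ is bounded by a constant, and $S\ge1$ because $\varepsilon<1$.

For the upper bound, apply Theorem 2 with
$$t=\max\Big\{1,\Big\lfloor\frac{\log\kappa}{d\log C_0}\Big\rfloor\Big\}.\tag{14}$$
Then $dt\ge c(d+\log\kappa)$. If $\kappa\ge C_0^d$, the condition number is at most $C_0^{dt}\le\kappa$. Otherwise $t=1$, and we use part (a) or (b).

By (3), $\Gamma_L2^{-\nu L}\le(1-2^{-\nu})^{-d}$. Hence $\mathrm{err}(x)^2/k(x,x)\le C^{dt}2^{-\nu L}$. This is at most $\varepsilon^2$ for some integer $L\le C(dt+\log(1/\varepsilon))$. By (13),
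$$\sup_xN(x)\le\Big[eC_0\Big(1+\frac L{dt}\Big)\Big]^d\le(C\Lambda)^d.\qquad\square$$

**Proof of Corollary 1.** Reduce the Markov factors by (1), and choose $t$ and the construction as in the preceding proof. Then $C_0^{dt}=\mathcal O(\kappa)$ and $t=\Theta(\log2\kappa)$. Take the largest $L$ with $C_0^d2^L\Gamma_L\le m$. We have $2^L=\Theta(m/(\log m)^{d-1})$ and $\Gamma_L=\Theta((\log m)^{d-1})$, so Theorem 2 gives both upper bounds. Necessity follows from Theorem 1 with $\varepsilon$ a constant multiple of $m^{-a}$. $\square$

**Proof of Corollary 2.** Let $\mathsf K$ and $\hat{\mathsf K}$ be the integral operators on $L^2(Q)$ with kernels $k(x,y)$ and $\Phi(x)^T\Phi(y)$. The eigenvalues of a Sobolev factor of order $r$ are $\mathcal O(n^{-2r})$. Therefore the eigenvalues $\lambda_n$ of $\mathsf K$ satisfy $\sum_n\lambda_n^{1-\beta}<\infty$.

Since $\mathsf K-\hat{\mathsf K}\preceq\mathsf K$ and $\|\mathsf K-\hat{\mathsf K}\|\le\varepsilon$, the $n$-th positive eigenvalue of the difference is at most $\min(\varepsilon,\lambda_n)\le\varepsilon^\beta\lambda_n^{1-\beta}$. Its trace has absolute value at most $\varepsilon$, so its trace norm is $\mathcal O(\varepsilon^\beta)$. The inequality of Powers and Størmer (1970) for positive operators gives
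$$\|\mathsf K^{1/2}-\hat{\mathsf K}^{1/2}\|_{\mathrm{HS}}^2\le\|\mathsf K-\hat{\mathsf K}\|_{\mathrm{tr}}=\mathcal O(\varepsilon^\beta).$$

By singular value decomposition, the map $v\mapsto\Phi^Tv$ equals $\hat{\mathsf K}^{1/2}J$ for an isometry $J:\mathbb R^m\to L^2(Q)$ whose range contains that of $\hat{\mathsf K}$. Let $\xi$ be white noise on $Q$, and set $\mathcal G=\mathsf K^{1/2}\xi$ and $W=J^*\xi$. Then $W$ is standard normal and $\Phi^TW=\hat{\mathsf K}^{1/2}\xi$. The integrated squared error is the squared Hilbert–Schmidt norm above. Theorem 3 with $\kappa=1$ completes the proof. $\square$

**Proof of Corollary 3.** Here constants may depend on the architecture. Let $\alpha$ be the minimum of $\frac12$ and all smoothness parameters. Sobolev embedding in each factor gives $\|\mathcal G(x)-\mathcal G(y)\|_{\mathbb P}\le C|x-y|^\alpha$ for every unit. In particular, the units have continuous versions.

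Expand the units independently as in the proof of Theorem 1, each with accuracy $\varepsilon'<1$. Put
$$\Delta_h=\sup_x\big(\mathbb E\|f^{(h)}(x)-\hat f^{(h)}(x)\|^2\big)^{1/2}.$$
Layer $h$ and its expansion are independent of the preceding layers, and $\pi$ is 1-Lipschitz. Conditioning on those layers and using Jensen's inequality gives
$$\Delta_h\le C\Delta_{h-1}^\alpha+C\varepsilon',\qquad\Delta_0=0.$$
Hence $\Delta_H\le C(\varepsilon')^{\alpha^{H-1}}$. Taking $\varepsilon'=c\,\varepsilon^{\alpha^{1-H}}$ gives $\Delta_H\le\varepsilon$ and $\log(1/\varepsilon')=\mathcal O(1+\log(1/\varepsilon))$. The sparsity bound follows from Theorem 1. $\square$
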